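\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\renewcommand{\qed}{\hfill$\Box$}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CT}[3]{\mathrm{\Pi}#1.\;#2~[#3]}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\coNEXP}{\mathrm{coNEXP}}
\newcommand{\PiP}{\mathrm{\Pi}_2^{\mathrm{p}}}

\begin{document}
\title{The Complexity of Equivalence of Existentially Constrained Terms over Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Complexity of Equivalence of Existentially Constrained Terms}
\institute{}
\maketitle

\begin{abstract}
Logically constrained terms are rewritten modulo equivalence. Takahata, Sch\"opf, Nishida, and Aoto reduced this equivalence to the equivalence of existential constraints. We determine how its cost over the integers depends on the built-in operations. Fix any finite set of Presburger-definable relations, and let constraints be existentially quantified conjunctions of linear equations and of these relations. We prove that equivalence of constrained terms is then in $\mathrm{P}$, $\coNP$-complete, $\PiP$-complete, or $\coNEXP$-complete, and we give explicit, decidable criteria for the four cases. The same classification holds for subsumption. In the first three cases, inequivalent terms are separated by an instance of polynomial size; in the last, exponentially many bits can be necessary. For example, inequalities, disequations, and division by two rounding downwards together give a $\PiP$-complete problem, whereas division by two rounding towards zero gives a $\coNEXP$-complete one.
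\end{abstract}

\section{Introduction}

Term rewriting computes by pattern matching and has no primitive notion of number. Logically constrained term rewrite systems (LCTRSs)~\cite{KN13} supply one by attaching constraints over a built-in theory, most often the integers, to the rules. Analyses of LCTRSs, such as confluence criteria~\cite{SMM24} and rewriting induction~\cite{FKN17}, rewrite \emph{constrained terms}. These describe sets of terms, and each step is taken modulo \emph{equivalence}, that is, equality of the described sets.

Takahata, Sch\"opf, Nishida, and Aoto~\cite{TSNA25a} characterized this equivalence. After a normalization, two satisfiable terms are equivalent exactly when, up to a renaming, their patterns and logical variables agree and their existential constraints have the same solutions. What remains is a $\forall\exists$ question about the theory. An implication of the same form is the side condition of every most general rewrite step~\cite{TSNA25b}. An implementer therefore needs to know which built-in operations make this question easy, which allow it to be handed to a quantifier-free SMT solver, and which make it harder than that.

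In this paper, we answer this for all finite choices of Presburger-definable operations on top of linear equations. Let $\Gamma$ be a finite set of Presburger relations, and let constraints be existentially quantified conjunctions of linear equations and atoms over $\Gamma$. Then equivalence is
\begin{itemize}
\item in $\mathrm{P}$ if all relations of $\Gamma$ are \emph{punctured}, that is, lattice cosets with finitely many affine subspaces removed;
\item otherwise $\coNP$-complete if all of them are \emph{Horn};
\item otherwise $\PiP$-complete if all are \emph{weakly Horn} or all are \emph{uniform};
\item $\coNEXP$-complete in every remaining case.
\end{itemize}
The Horn conditions are syntactic. Uniformity is geometric: if the relation contains an infinite arithmetic progression, then a progression with the same step from any of its points returns to it infinitely often. Our key observation is that an invalid assignment to the bound variables of a solvable uniform constraint can always be improved by a short move. Having no solution is then a local property, which yields small counterexamples. Conversely, a single non-uniform relation suffices to multiply an unbounded integer by a bit, as soon as bits are definable.

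Two landmarks were known over the ordered integers. Haase~\cite{Haa14} proved that the full $\forall\exists$ fragment of Presburger arithmetic is $\coNEXP$-complete. Chistikov and Haase~\cite{CH17} proved that $\forall\exists$ integer programming is $\PiP$-complete, which essentially covers $\Gamma=\{\le\}$. Over \emph{finite} domains, Bova, Chen, and Valeriote~\cite{BCV13} derived a trichotomy for comparing existential conjunctive formulas from two conjectures that were then open. There the problem always lies in $\PiP$, so our last boundary has no counterpart. Bodirsky, Martin, Mamino, and Mottet~\cite{BMMM18} classified \emph{satisfiability} for integer languages that contain addition and are definable without order. We point out below where we use ideas from these works.

After the preliminaries in Section~\ref{sec:pre}, Section~\ref{sec:lang} defines the classes of relations and reduces the comparison of terms to that of constraints. Sections~\ref{sec:horn} and~\ref{sec:uni} give the upper bounds. Section~\ref{sec:def} shows that leaving a class makes a specific hard relation definable, and Section~\ref{sec:main} proves the classification.

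\section{Preliminaries}\label{sec:pre}

We use the framework of~\cite{TSNA25a} over the integers, written in binary. An \emph{existential constraint} is a quantifier-free constraint with a prefix of existential quantifiers. The letters $\varphi,\psi,\chi$ include this prefix. We rename bound variables as needed and identify a constraint with its set of solutions.

An \emph{existentially constrained term} $\CT{X}{s}{\varphi}$ consists of a term $s$, a set $X$ of variables of $s$, called \emph{logical}, and an existential constraint whose free variables lie in $X$ and whose bound variables do not occur in $s$. Throughout, the logical variables and the values in $s$ have integer sort. The \emph{instances} are the terms $s\sigma$, where $\sigma$ maps $X$ to values satisfying $\varphi$ and the other variables to arbitrary terms. Instances are not evaluated, so $1+2$ and $3$ are different. A constrained term is \emph{subsumed} by another if its instances are instances of the other, and \emph{equivalence} is mutual subsumption. It is \emph{covered} by $T_1,\dots,T_k$ if each of its instances is an instance of some $T_i$.

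The constrained term is \emph{pattern-general} if $s$ contains no value and no logical variable twice. An equivalent pattern-general term is obtained by replacing each occurrence of a value or logical variable by a fresh logical variable, recording the replacements as equations, and binding the old logical variables~\cite[Section~5]{TSNA25a}.

A \emph{Presburger relation} is a relation first-order definable in $(\Z,+,\le,0,1)$. An \emph{arithmetic constraint} is an existentially quantified Boolean combination of linear inequalities. A \emph{flat} is the set of integer solutions of a system of linear equations. The \emph{hull} of a set is the least flat containing it. A \emph{coset} is a set $a+L$ with $L$ a subgroup of $\Z^k$; it is an injective affine image of some $\Z^d$, and $d$ is its dimension. A set $P\subseteq\Z^k$ is \emph{periodic}, with period $M\ge1$, if $P+M\Z^k=P$. Non-empty flats are cosets, and every coset is given by linear equations and congruences.

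We use the decidability of Presburger arithmetic and the following standard facts; see~\cite{GS66} for (F1) and~\cite[Chapters~3, 5, 16, 17]{Sch86} for (F2)--(F4).
\begin{description}
\item[(F1)] A Presburger relation is a finite union of \emph{linear sets} $b+\N p_1+\dots+\N p_r$. It is also a Boolean combination of linear inequalities and of linear congruences modulo one number $M\ge1$, which we call a \emph{modulus} of the relation.
\item[(F2)] Systems of linear equations can be solved in polynomial time over $\mathbb{Q}$ and over $\Z$, including the computation of a basis of the homogeneous solutions.
\item[(F3)] A satisfiable arithmetic constraint has a solution, including values of its bound variables, of polynomial bit length.
\item[(F4)] For an integer matrix $A$, every integer vector in the cone $\{g\mid Ag\ge0\}$ is a sum of integer vectors in this cone whose bit length is polynomial in the size of $A$.
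\item[(F5)] A coset covered by finitely many flats lies in one of them. Indeed, a product of non-zero affine functions cannot vanish on all of $\Z^d$.
\end{description}
Hardness refers to polynomial-time many-one reductions.

\section{Constraint Languages}\label{sec:lang}

In this section, we parameterize constrained terms by their built-in relations and introduce the classes that govern the complexity.

\begin{definition}[Constraint Language]
A \emph{language} is a finite set $\Gamma$ of Presburger relations. A \emph{$\Gamma$-constraint} is an existentially quantified conjunction of atoms $t_1=t_2$ and $R(t_1,\dots,t_k)$, where $R\in\Gamma$ and each $t_i$ has the form $c_0+\sum_j c_jx_j$ with integers $c_j$. A \emph{$\Gamma$-term} is an existentially constrained term with a $\Gamma$-constraint. We say that $\Gamma$ \emph{defines} the solution sets of its constraints, and call these sets \emph{definable}.
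\end{definition}

Definable sets are closed under intersections, sums, and images and preimages under integer affine maps. Built-in functions such as $\max$ are represented by their graphs, since nested applications can be named by bound variables. The language is always fixed, and polynomial bounds may depend on it. By (F1), $\Gamma$-constraints translate into arithmetic constraints in polynomial time.

For $F,K\subseteq\Z^k$, we write $F\Rightarrow K$ for $(\Z^k\setminus F)\cup K$. A vector $p\in\Z^k$ is a \emph{direction} of $R\subseteq\Z^k$ if $v+\N p\subseteq R$ for some $v$.

\begin{definition}[Classes of Relations]\label{def:classes}
A Presburger relation $R$ is
\begin{enumerate}
\item \emph{punctured} if $R=K\setminus(F_1\cup\dots\cup F_m)$ for a coset $K$ and flats $F_i$;
\item \emph{Horn} if it is a finite intersection of sets $F\Rightarrow K$, where $F$ is a flat and $K$ is a coset or empty;
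\item \emph{weakly Horn} if it is a finite intersection of sets $F\Rightarrow(G\cap P)$, where $F,G$ are flats and $P$ is periodic;
\item \emph{uniform} if for every $u\in R$ and every direction $p$ of $R$, we have $u+kp\in R$ for infinitely many $k\in\N$.
\end{enumerate}
A language has one of these properties if all its relations have it.
\end{definition}

Punctured relations are Horn, and Horn relations are weakly Horn. The Horn class is the one of~\cite{BMMM18}.

\begin{example}\label{ex:classes}
The relations $x\ne y$ and $x\equiv y\pmod 2$ are punctured and uniform. The relation $x\not\equiv0\pmod 3$ is weakly Horn. The integer points of a rational polyhedron form a uniform relation; examples are $x\le y$ and $y=\lfloor x/2\rfloor$. The relation $x=0\Rightarrow y=0$ is Horn but not uniform: take $u=(0,0)$ and $p=(0,1)$. The graph of division by two rounding towards zero is not uniform either: take $u=(1,0)$ and $p=(-2,-1)$.
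\end{example}

The next lemma adapts the characterization in~\cite{TSNA25a} to subsumption and covering.

\begin{lemma}\label{lem:red}
Given a pattern-general $S=\CT{X}{s}{\varphi}$ and $\Gamma$-terms $T_1,\dots,T_k$, one can compute in polynomial time $\Gamma$-constraints $\psi_i$ such that, for each $\sigma\colon X\to\Z$, the term $s\sigma$ is an instance of $T_i$ if and only if $\sigma$ satisfies $\psi_i$. Moreover, $S$ is covered by the $T_i$ if and only if $\varphi\subseteq\psi_1\cup\dots\cup\psi_k$.
\end{lemma}
\begin{proof}
We may assume that $T_i=\CT{Y}{t}{\psi}$ is pattern-general. Obtain $t'$ from $t$ by replacing each occurrence of a non-logical variable by a fresh copy. As $t'$ contains no value, it matches $s\sigma$ exactly when $t'\theta=s$ for some $\theta$. As $s$ contains no value, the matcher sends $Y$ to values exactly when $\theta(Y)\subseteq X$. The subterms of $s$ matched by two copies of a variable become equal under $\sigma$ exactly when they differ only by having different variables of $X$ at some positions, and $\sigma$ gives these pairs of variables equal values. If one of the conditions not involving $\sigma$ fails, let $\psi_i$ be $0=1$. Otherwise let $\psi_i$ be the conjunction of $\psi\theta$ and the required equations.

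Every instance of $S$ arises by substitution from some $s\sigma$ with $\sigma\colon X\to\Z$ satisfying $\varphi$. The instances of $T_i$ are closed under substitution, which gives the last claim.\qed
\end{proof}

Conversely, let $X=\{x_1,\dots,x_n\}$ and let $s$ be the term $x_1+\dots+x_n$. Then $\varphi\subseteq\psi$ holds if and only if $\CT{X}{s}{\varphi}$ is subsumed by $\CT{X}{s}{\psi}$, and also if and only if it is equivalent to $\CT{X}{s}{\varphi\land\psi}$. It therefore suffices to prove our bounds for \emph{inclusion} of $\Gamma$-constraints.

\section{Equivalence for Punctured and Weakly Horn Languages}\label{sec:horn}

In this and the next section, $x$ denotes the tuple of free variables of a constraint, $z$ the tuple of bound variables, and $w=(x,z)$. We put $\pi(w)=x$ and say that $w$ lies \emph{over} $x$. Our first algorithm rests on (F5), an integer form of the independence of negative constraints~\cite{LM92}.

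\begin{theorem}\label{thm:P}
If $\Gamma$ is punctured, then every definable set is punctured, and inclusion of $\Gamma$-constraints is in $\mathrm{P}$.
\end{theorem}
\begin{proof}
Expressing cosets by their generators, write a given constraint as $\pi(E\setminus\bigcup_jE_j)$ with flats $E,E_j$. If $E$ is empty, then so is the constraint. Otherwise $K=\pi(E)$ is a coset, and the fibres of $E$ over the points of $K$ are cosets of a single lattice $L$. By (F5), a point $x\in K$ violates the constraint exactly when its fibre lies in one $E_j$. This requires the linear parts of the equations of $E_j$ to vanish on $L$. For such $j$, it happens exactly when the equations of $E$ and $E_j$ have a common rational solution over $x$. Gaussian elimination turns this condition into a flat $F_j$. We have thus computed a representation $K\setminus\bigcup_jF_j$ in polynomial time.

Now let $A=K\setminus\bigcup_iF_i$ and $A'=K'\setminus\bigcup_jF'_j$. By (F5), $A$ is empty exactly when some $F_i$ contains $K$. Suppose that there is $u\in A$. Then $A\subseteq K'$ implies $K\subseteq K'$. Indeed, for $a\in K$, (F5) gives $v\in K$ with both $v$ and $v+a-u$ in $A$, and then $a=(v+a-u)-v+u\in K'$. Hence, again by (F5), $A\subseteq A'$ holds exactly when $K\subseteq K'$ and each non-empty $K\cap F'_j$ lies in some $F_i$. These tests take polynomial time by (F2).\qed
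\end{proof}

The other upper bounds come from describing the complement of a constraint locally.

\begin{definition}[Small Refutations]
A language $\Gamma$ has \emph{small refutations} if for every $\Gamma$-constraint $\psi$ and every integer point $a\notin\psi$ there is an arithmetic constraint $\chi$ with $a\in\chi$ and $\chi\cap\psi=\varnothing$, whose size is bounded by a polynomial in the size of $\psi$ alone.
\end{definition}

The propagation in the next proof is the usual one for Horn constraints (cf.~\cite{BMMM18}). We use it to extract a refutation.

\begin{lemma}\label{lem:horn}
Every weakly Horn language has small refutations. For a Horn language, $a\in\psi$ can moreover be decided in polynomial time.
\end{lemma}
\begin{proof}
Write $\psi$ as $\exists z.\bigwedge_j(w\in F_j\Rightarrow w\in G_j\cap P_j)$, where the $P_j$ have a common period $M$ depending only on $\Gamma$. Here we read the equations of $F_j$ and $G_j$ as defining rational affine subspaces. For such a subspace $V$, let $V(a)$ be the set of its points over $a$.

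Start with $V$ the whole rational space and $J=\varnothing$. As long as $\varnothing\ne V(a)\subseteq F_j$ for some $j\notin J$, add $j$ to $J$ and replace $V$ by $V\cap F_j\cap G_j$. By induction, every solution over $a$ lies in $V$ and in all $P_j$ with $j\in J$. The process can end in two ways.

\emph{Case 1: $V(a)=\varnothing$.} Then $a\notin\psi$. Let $j$ be the last index added and $U$ the preceding value of $V$. Let $\chi$ say that
\[
x\in\pi(U\cap F_j)\quad\text{and}\quad x\notin\pi(U\cap F_j\cap G_j).
\]
By Gaussian elimination, $\chi$ has polynomial size, and $a\in\chi$. For $a'\in\chi$ there is a rational vector $g$ parallel to $U\cap F_j$ with $\pi(g)=a'-a$. Translation by $g$ preserves all earlier values of $V$ and all $F_i$ with $i\in J$. So the same steps are possible for $a'$, and they end with $V(a')=\varnothing$. Thus $a'\notin\psi$.

\emph{Case 2: $V(a)$ is non-empty and lies in no $F_j$ with $j\notin J$.} We claim that $a\in\psi$ if and only if $V(a)$ contains an integer point in $\bigcap_{j\in J}P_j$. Necessity was noted above. If $w$ is such a point, then so is every point of $w+ML$, where $L$ consists of the integer vectors parallel to $V(a)$. This coset affinely spans $V(a)$. By (F5), one of its points avoids all $F_j$ with $j\notin J$ and is a solution. This proves the claim.

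Suppose that $a\notin\psi$. Let $g_1,\dots,g_r$ be a basis, of polynomial size, of the integer vectors parallel to $V$, and put $\chi=a+\sum_i\Z\,\pi(Mg_i)$. Translation by $\pm Mg_i$ preserves the steps of the process, integrality, and every $P_j$. So the claim gives $\chi\cap\psi=\varnothing$. Take a rational point $w_0\in V$ of polynomial size. Then $a=\pi(w_0)+\sum_i\lambda_i\pi(Mg_i)$ with rational $\lambda_i$. Subtracting the integer parts of the $\lambda_i$ gives a point of $\chi$ of polynomial bit length. With this point in place of $a$, the description of $\chi$ has polynomial size.

Finally, the process runs in polynomial time. If $\Gamma$ is Horn, each $P_j$ can be taken to be a system of congruences, and the test in Case~2 takes polynomial time by (F2).\qed
\end{proof}

\section{Uniform Languages and Their Equivalence}\label{sec:uni}

In this section, we show that uniform languages have small refutations as well. We begin with a normal form. A \emph{system} is a conjunction of inequalities $f\ge0$ and of \emph{clauses} $f_1\ne0\lor\dots\lor f_k\ne0$, where all functions are affine with integer coefficients.

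\begin{lemma}\label{lem:nf}
Every uniform relation $R$ is a projection of the set of integer solutions of a system.
\end{lemma}
\begin{proof}
We may assume $R\ne\varnothing$. Write $R=\bigcup_i(b_i+\N P_i)$, where $\N P_i$ is the monoid generated by a finite set $P_i$. Let $B$ be the set of the $b_i$, let $C_i$ be the rational cone generated by $P_i$, and put $C=\bigcup_iC_i$. Then $R\subseteq B+C$. We make two observations.
\begin{itemize}
\item[(a)] If $u\in R$ and $p\in C$ is integral, then $u+kp\in R$ for infinitely many $k\in\N$. This holds because a positive multiple of $p$ is a direction.
\item[(b)] If $v+\N p\subseteq B+C$, then $p\in C$. Indeed, for some $b\in B$ and some $i$, infinitely many $k$ satisfy $p+(v-b)/k\in C_i$, and $C_i$ is closed.
\end{itemize}

We show that $C$ is convex. A rational segment meets $C$ in finitely many closed subsegments with rational endpoints. So if $C$ is not convex, there are $p,q\in C$ with no point strictly between them in $C$. After scaling, $p$ and $q$ are integral, and $ip+jq\notin C$ for all $i,j>0$. Fix $u\in R$ and consider
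\[
S=\{(i,j)\in\N^2\mid u+ip+jq\in R\}.
\]
By two applications of (a), $S$ has points with both coordinates arbitrarily large. Hence both coordinates are unbounded on one of the linear sets composing $S$. The sum $(i,j)$ of its generators satisfies $i,j>0$, and $ip+jq$ is a direction of $R$. This contradicts (b).

Put $H=B+\N(\bigcup_iP_i)$. By convexity, $R\subseteq H\subseteq B+C$. Decompose $H\setminus R$ into finitely many linear sets, and let $e+\N q_1+\dots+\N q_r$ be one of them. By (b), $q=q_1+\dots+q_r$ lies in $C$. For every $u$ in the coset $e+\Z q_1+\dots+\Z q_r$, the point $u+kq$ lies in that linear set for all large $k$. So $u\notin R$ by (a). Thus $R$ is obtained from $H$ by removing finitely many cosets.

Membership in $H$ is expressed by $x=\sum_b\beta_bb+\sum_p\lambda_pp$ with bound variables $\beta_b,\lambda_p\ge0$ and $\sum_b\beta_b=1$. Non-membership in a coset given by $Ax=c$ and $A'x\equiv c'\pmod M$ is expressed by
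\[
\exists y,y'.\;\; A'x-c'=My+y'\;\land\;0\le y'\le M-1\;\land\;(Ax-c,\,y')\ne0,
\]
with componentwise inequalities.\qed
\end{proof}

The \emph{defect} of a point $w$ in a system is $\delta(w)=\sum\max(0,-f(w))$, where the sum ranges over the inequalities $f\ge0$.

\begin{lemma}\label{lem:repair}
For every system there is a positive integer $T$, of bit length polynomial in the size of the system, with the following property. Let $w$ be an integer point such that the system has an integer solution over $\pi(w)$. Then there is an integer vector $g$ with $\pi(g)=0$ such that
\begin{enumerate}
\item $|f(w+g)-f(w)|<T$ for every function $f$ in the system, and
\item $\delta(w+g)<\delta(w)$, or $w+g$ is a solution.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w'$ be a solution over $\pi(w)$, and write $\bar f$ for the linear part of $f$. Consider the cone of all $g$ such that $\pi(g)=0$ and each $\bar f(g)$ is non-negative, zero, or non-positive according as $\bar f(w'-w)$ is positive, zero, or negative. The size of its description does not depend on the magnitudes of $w$ and $w'$. By (F4),
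\[
w'-w=g_1+\dots+g_N
\]
for integer vectors $g_t$ in the cone with all $|\bar f(g_t)|\le\Delta$, where $\Delta$ depends only on the system and has polynomial bit length. If the $g_t$ are added to $w$ in any order, each $f$ moves monotonically from $f(w)$ to $f(w')$.

Suppose that $w$ violates an inequality $f\ge0$. Some $g_t$ has $\bar f(g_t)>0$. Adding it decreases the corresponding summand of $\delta$. It increases no other summand, since $w'$ satisfies all inequalities. So we can take $g=g_t$.

Otherwise $w$ plus any subsum of the $g_t$ satisfies all inequalities. Starting at $w$, repeat the following while the current point violates a clause. Choose $f$ in that clause with $f(w')\ne0$. Since $f$ is currently zero, some unused $g_t$ has $\bar f(g_t)\ne0$; add it. By monotonicity, $f$ stays non-zero from then on. If there are $m$ clauses, we reach a solution after at most $m$ additions. Hence $T=(m+1)\Delta+1$ suffices.\qed
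\end{proof}

\begin{lemma}\label{lem:uni}
Every uniform language has small refutations.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:nf}, a given constraint $\psi$ is the projection of a system of polynomial size. Take $T$ from Lemma~\ref{lem:repair}. Let $a\notin\psi$, and let $w_0$ be an integer point over $a$ of least defect. Let $\chi(x)$ say that there is an integer point $w$ over $x$ such that, for every function $f$ in the system,
\[
\begin{array}{l@{\qquad}l}
f(w)=f(w_0)&\text{if }|f(w_0)|<T,\\
f(w)\ge T&\text{if }f(w_0)\ge T,\\
f(w)\le-T&\text{if }f(w_0)\le-T.
\end{array}
\]
Then $\chi$ has polynomial size and $a\in\chi$. Suppose that $x\in\chi\cap\psi$, with $w$ as above, and take $g$ from Lemma~\ref{lem:repair}. By item~1 of that lemma, $f(w+g)$ and $f(w_0+g)$ have the same sign for every $f$, and
\[
\delta(w+g)-\delta(w)=\delta(w_0+g)-\delta(w_0).
\]
By item~2, the point $w_0+g$ over $a$ has smaller defect than $w_0$ or is a solution. Both are impossible.\qed
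\end{proof}

We collect the upper bounds. They need no restriction to $\Gamma$ on the left-hand side, and they allow finite unions on the right.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be weakly Horn or uniform. Let $S$ be a constrained term with an arithmetic constraint, and let $T_1,\dots,T_k$ be $\Gamma$-terms. If $S$ is not covered by the $T_i$, then an instance of polynomial size witnesses this. Deciding whether $S$ is covered is in $\PiP$, and in $\coNP$ if $\Gamma$ is Horn.
\end{theorem}
\begin{proof}
Make $S$ pattern-general and apply Lemma~\ref{lem:red}. Let $a\in\varphi\setminus\bigcup_i\psi_i$. Lemmas~\ref{lem:horn} and~\ref{lem:uni} give a small refutation $\chi_i$ of each $\psi_i$ at $a$. By (F3), $\varphi\land\bigwedge_i\chi_i$ has a solution $a'$ of polynomial bit length, and again $a'\in\varphi\setminus\bigcup_i\psi_i$. To refute covering, guess $a'$ and values for the bound variables of $\varphi$. The conditions $a'\notin\psi_i$ can be checked with an $\mathrm{NP}$ oracle by (F3), and in polynomial time in the Horn case by Lemma~\ref{lem:horn}.\qed
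\end{proof}

The set $H$ in Lemma~\ref{lem:nf} is a hybrid linear set as used in~\cite{CH17}, and common recession directions already govern representability by mixed integer programs~\cite{JL84}. Sign-compatible decompositions go back to Graver~\cite{Gra75}. A hybrid linear set is closed under adding its generators. Disequations destroy this closure property, and Lemma~\ref{lem:repair} takes its place.

\section{Definability of Hard Relations}\label{sec:def}

In this section, we extract a hard relation from the failure of each property in Definition~\ref{def:classes}. We start in dimension one. The reflection $a+b-S$ below, and the plan of studying relations along lines, also appear in~\cite{BMMM18} for languages without order.

\begin{lemma}\label{lem:unary}
Let $S\subseteq\Z$ be definable, with modulus $M$.
\begin{enumerate}
\item If $S$ is infinite and bounded on one side, then $\N$ and $\{0,1\}$ are definable.
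\item If $\{0,1\}$ is not definable and $|S|\ge2$, then $S$ contains all but finitely many elements of each residue class modulo $M$ that it meets.
\end{enumerate}
\end{lemma}
\begin{proof}
On each residue class, membership in $S$ is eventually constant in either direction.

(1) An affine preimage $S'$ of $S$ is bounded below and contains all large integers. For large $c$ we have $\{t\mid\min S'+ct\in S'\}=\N$, and $\{0,1\}=\N\cap(1-\N)$.

(2) By (1), the intersection of $S$ with a class is finite or cofinite in that class. Call the class \emph{full} in the latter case. Suppose that the class of some $a\in S$ is not full. If some $b\in S$ lies in a full class, replace $S$ by $S\cap(a+b-S)$. This definable subset has modulus $M$ and contains $a$ and $b$, but the class of $b$ is no longer full. Repeating this, we reach a finite definable set $S'$ with minimum $a'$ and maximum $b'>a'$. Then $\{t\mid a'+t(b'-a')\in S'\}=\{0,1\}$, a contradiction.\qed
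\end{proof}

\begin{definition}[Tame Language]
A language is \emph{tame} if it does not define $\{0,1\}$ and every non-empty periodic set that it defines is a coset.
\end{definition}

\begin{lemma}\label{lem:generic}
Suppose that $\Gamma$ does not define $\{0,1\}$. Let $R\ne\varnothing$ be definable, with hull $G$. Then there is a set $R^*=G\cap P\supseteq R$, with $P$ periodic, such that $R^*\setminus R$ is covered by finitely many proper subflats of $G$. If $\Gamma$ is tame, $R^*$ can be taken to be a coset.
\end{lemma}
\begin{proof}
Parameterize $G$ by $\Z^d$. A set $A\subseteq G\subseteq\Z^k$ with period $M$ in the parameters equals $G\cap(A+M\Z^k)$, because $G$ is a flat. So we may assume $G=\Z^d$, and the case $d=0$ is trivial. Let $M$ be a modulus of $R$ and put $R^*=R+M\Z^d$. This set is definable and periodic, hence a coset if $\Gamma$ is tame. Lemma~\ref{lem:unary}(2), applied to preimages of $R$ on lines, gives:
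\begin{itemize}
\item[(a)] for $w,p\in\Z^d$, the set $\{k\in\Z\mid w+kMp\in R\}$ is finite or cofinite;
\item[(b)] for $u,v\in R$, we have $u+kM(v-u)\in R$ for all but finitely many $k\in\Z$.
\end{itemize}

First, $R$ is not covered by finitely many hyperplanes. Otherwise take a minimal cover $H_1,\dots,H_r$. Some $u\in R$ lies in $H_1$ only, and some $v\in R$ lies outside $H_1$ since $G=\Z^d$. The line through $u$ and $v$ lies in no $H_j$, so it meets $R$ in finitely many points. This contradicts (b).

Choose non-zero, pairwise non-proportional integer linear forms $\ell_1,\dots,\ell_m$ and a number $N$ such that each non-trivial inequality in the description of $R$ compares some $\ell_i(x)$ with a rational number in $[-N,N]$. Call $x$ \emph{far} if $|\ell_i(x)|>N$ for all $i$. The other integer points lie in finitely many hyperplanes. So it suffices to fix $u\in R$ and show that all far points of $u+M\Z^d$ lie in $R$.

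A \emph{chamber} is a non-empty region on which every $\ell_i$ has a prescribed non-zero sign. Each chamber contains far points of $u+M\Z^d$, and either all or none of them lie in $R$. Call the chamber \emph{good} in the first case. Since finitely many hyperplanes do not cover $R$, some $v\in R$ has $\ell_i(v)\ne\ell_i(u)$ for all $i$. By (b), the chamber of $v-u$ is good.

Let $w\in u+M\Z^d$ be a far point of a chamber $D$. Applying (a) with $p\in D$ shows that $D$ is good if and only if $-D$ is. Suppose that the chamber $D'$ differs from $D$ only in the sign of $\ell_i$. Choose an integer vector $p$ with $\ell_i(p)=0$ and with all other signs as on $D$. The points $w+kMp$ are far for large $|k|$. They lie in $D$ as $k\to\infty$ and in $-D'$ as $k\to-\infty$. By (a), $D$ is good if and only if $-D'$ is, and hence if and only if $D'$ is. Any two chambers are connected by such steps, because a generic segment crosses the hyperplanes $\ell_i=0$ one at a time. So all chambers are good.\qed
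\end{proof}

For $n\in\N\setminus\{1\}$, let $J_n=\{(y,z)\in\Z^2\mid y=0\Rightarrow z\in n\Z\}$.

\begin{theorem}\label{thm:def}
A language $\Gamma$ is
\begin{enumerate}
\item weakly Horn if and only if it does not define $\{0,1\}$;
\item Horn if and only if it is tame;
\item punctured if and only if it is tame and defines no $J_n$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove the \emph{if} parts. For (1) and (2), we use induction on the dimension of the hull of a definable set $R$; the empty set is Horn. If the proper subflats $F_i$ cover $R^*\setminus R$, then
\[
R=R^*\cap\bigcap_i\bigl(F_i\Rightarrow(R\cap F_i)\bigr).
\]
The induction hypothesis applies to each $R\cap F_i$. The claim follows, since $F\Rightarrow(F'\Rightarrow K)$ equals $(F\cap F')\Rightarrow K$.

For (3), let $\Gamma$ be tame and let $R\in\Gamma$ not be punctured; in particular $R\ne\varnothing$. We claim that some flat $F$ satisfies
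\[
R\cap F\ne\varnothing\quad\text{and}\quad R^*\cap F\not\subseteq(R\cap F)^*.
\]
Otherwise, by induction on the dimension of $F$, each set $(R^*\cap F)\setminus R$ is covered by finitely many flats disjoint from $R$. Indeed, if $R\cap F=\varnothing$, take $F$ itself. If not, the set lies in $(R\cap F)^*\setminus(R\cap F)$, hence in finitely many proper subflats of $F$, to which the hypothesis applies. Taking the whole space for $F$ would show that $R$ is punctured.

Choose $u\in R\cap F$ and $u+q\in(R^*\cap F)\setminus(R\cap F)^*$. Put $S=\{z\mid u+zq\in R\}$. This set contains $0$ and lies in the subgroup $\{z\mid u+zq\in(R\cap F)^*\}$, which omits $1$. By Lemma~\ref{lem:generic}, $S$ is cofinite in a subgroup $n\Z$. Hence $S+S=n\Z$ and $n\ne1$.

By (F5), some point $u+p\in R^*$ avoids the proper subflats covering $R^*\setminus R$. All points $u+yp+zq$ lie in the coset $R^*$. Therefore
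\[
Q=\{(y,z)\in\Z^2\mid u+yp+zq\in R\}
\]
contains every integer point outside finitely many lines. After replacing $p$ by a large multiple, none of these lines has the form $y=c$ with an integer $c\ne0$. The section of $Q$ at each $y\ne0$ is then cofinite in $\Z$, and the section at $0$ is $S$. So $\exists z'.\,Q(y,z')\land Q(y,z-z')$ defines $J_n$.

We turn to the \emph{only-if} parts. For (1), let $w\ne w'$ satisfy a conjunction of conditions $F\Rightarrow(G\cap P)$ with common period $M$. If $w,w'\in F$, all points $w+kM(w'-w)$ lie in $G\cap P$. Otherwise at most one of them lies in $F$. So almost all of them are solutions, and the projection cannot be $\{0,1\}$.

For (2), let $w,w',w''$ satisfy a conjunction of Horn conditions $F\Rightarrow K$ whose projection has period $M$. Let $W=w+L$ be the least coset containing the three points. If $W\subseteq F$, then $W\subseteq K$. By (F5), some point of $w-w'+w''+ML$ avoids all other $F$, and so is a solution. Thus the projection is closed under $x-x'+x''$ and is a coset. Together with (1), this gives tameness.

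For (3), by (2) and Theorem~\ref{thm:P} it suffices to see that $J_n$ is not punctured. It lies in no proper coset of $\Z^2$, its complement is infinite, and a flat disjoint from it has at most one point.\qed
\end{proof}

The next lemma is a definability form of a hardness result of Feder and Vardi~\cite[Theorem~34]{FV98}. Recall that a \emph{polymorphism} of a structure is an operation preserving its relations. In a finite structure, a non-empty relation preserved by all polymorphisms is definable by an existentially quantified conjunction of atoms~\cite{Gei68,BKKR69}.

\begin{lemma}\label{lem:mod}
If $\Gamma$ defines a non-empty periodic set $P$ that is not a coset, then there is a prime $p$ such that $\Gamma$ defines every set of period $p$, in every dimension.
\end{lemma}
\begin{proof}
Let $M$ be a period of $P$. Consider $\Z/M\Z$ with the relations $x+y=z$, $x=1$, and the image of $P$. Existential conjunctive definitions in this structure lift to $\Gamma$-constraints. Its polymorphisms have the form $f=\sum_ia_ix_i$ with $\sum_ia_i=1$. The elements $r$ for which $x+r(y-z)$ is a polymorphism form a subgroup. It omits $1$, as $P$ is not a coset. So all its elements are divisible by some prime $p$ dividing $M$.

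Let $f$ be a polymorphism, $i\ne j$, and $r=a_ia_j$. Identifying variables gives the polymorphisms $x+a_j(y-x)$ and $x+a_i(z-x)$. Insert them into $f$ at positions $i$ and $j$, respectively, and insert $x$ elsewhere. This gives $x+r(y-x)+r(z-x)$. Nesting this operation to depth $M$ in its last two arguments gives
\[
x+r^M\sum_{t=1}^{2^M}(y_t-x).
\]
Set one $y_t$ to $y$, another $M-1$ of them to $z$, and the rest to $x$. The result is $x+r^M(y-z)$, so $p$ divides $r$. Hence at most one $a_i$ is non-zero modulo $p$, and $f$ is a projection modulo $p$. It therefore preserves every relation depending only on residues modulo $p$.\qed
\end{proof}

\begin{lemma}\label{lem:mul}
If $\Gamma$ is neither weakly Horn nor uniform, then it defines
\[
\mathrm{Mul}=\{(b,x,y)\in\{0,1\}\times\Z^2\mid y=bx\}.
\]
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:def}, $\{0,1\}$ is definable. Choose $R\in\Gamma$, $u\in R$, and $v+\N p\subseteq R$ such that $S=\{k\in\Z\mid u+kp\in R\}$ is bounded above. For a large integer $c$, let $I(b,x)$ be
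\[
b\in\{0,1\}\;\land\;u+b(v-u)+cxp\in R.
\]
If $S$ is infinite, add the conjunct $x\ge0$, which is definable by Lemma~\ref{lem:unary}(1). In both cases, $I(0,x)$ holds exactly for $x=0$, and $I(1,x)$ holds for all $x\ge0$. Thus $I(b,y)\land I(1-b,x-y)$ implies $\mathrm{Mul}(b,x,y)$, and is equivalent to it when $x\ge0$. To define $\mathrm{Mul}$, write $x=x_1-x_2$ and $y=y_1-y_2$ with bound variables, and impose this conjunction on $(b,x_1,y_1)$ and $(b,x_2,y_2)$.\qed
\end{proof}

\section{General Classification of Equivalence}\label{sec:main}

It remains to turn the definable relations into lower bounds. The first reduction below follows the passage through lattice terms in~\cite{BCV13}. The third uses Haase's idea~\cite{Haa14} of storing exponentially many digits in the residues of one integer modulo primes between consecutive cubes.

\begin{lemma}\label{lem:hard}
Inclusion of $\Gamma$-constraints is
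\begin{enumerate}
\item $\coNP$-hard if $\Gamma$ defines some $J_n$;
\item $\PiP$-hard if $\Gamma$ is not tame;
\item $\coNEXP$-hard if $\Gamma$ defines $\mathrm{Mul}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\alpha$ be built from atoms $y=0$ by $\land$ and $\lor$. Define
\begin{align*}
C_{y=0}(a,b)&=J_n(y,a-b),\\
C_{\alpha\lor\beta}(a,b)&=C_\alpha(a,b)\land C_\beta(a,b),\\
C_{\alpha\land\beta}(a,b)&=\exists c.\;C_\alpha(a,c)\land C_\beta(c,b).
\end{align*}
By induction, $C_\alpha(a,b)$ is equivalent to $\alpha\Rightarrow a-b\in n\Z$. Since $n\ne1$, the constraint $C_\alpha(0,1)$ defines $\neg\alpha$. Given a propositional formula in disjunctive normal form, obtain $\beta$ by replacing the literals $v_i$ and $\neg v_i$ by $y_i=0$ and $y_i'=0$. Let $\alpha=\bigwedge_i(y_i=0\lor y_i'=0)$. By monotonicity of $\beta$, the formula is a tautology exactly when $\alpha$ implies $\beta$, that is, when $C_\beta(0,1)\subseteq C_\alpha(0,1)$.

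(2) If $\{0,1\}$ is definable, use it as the set of truth values. Negation is $1-x$, and the disjunction of three literals $l_1,l_2,l_3$ is expressed by
\[
\exists u,v\in\{0,1\}.\;l_1+l_2+l_3=1+u+v.
\]
Otherwise Lemma~\ref{lem:mod} applies. We then use the classes of $0$ and $1$ modulo $p$ as truth values, and all three-literal disjunctions are definable. In either case, the truth of a Boolean sentence $\forall x\,\exists z.\,\alpha$ with $\alpha$ in 3-CNF is an inclusion: the left side says that $x$ consists of truth values, and the right side expresses $\exists z.\,\alpha$. This problem is $\PiP$-complete~\cite{Sto76}.

(3) The set $\{0,1\}$ is a projection of $\mathrm{Mul}$. By the encoding in (2), with a bound variable for each gate, every Boolean circuit can be expressed by a constraint of polynomial size. If $d=\sum_i2^id_i$ is given by its bits, then $dq=\sum_i2^i(d_iq)$ is expressible by $\mathrm{Mul}$ for an unbounded integer $q$. Thus, for $m$-bit numbers $d$ and $r$, the statement $r=x\bmod d$ has a $\Gamma$-constraint of size polynomial in $m$, namely $\exists q.\,x=dq+r$ together with a circuit for $r<d$.

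Consider a graph on $\{0,\dots,2^n-1\}$ whose edge relation is given by a circuit. Deciding whether it is 3-colourable is $\mathrm{NEXP}$-complete~\cite{PY86}. By Ingham's theorem~\cite{Ing37}, there is a constant $c\in\N$ such that $[i^3,(i+1)^3)$ contains a prime for every integer $i\ge c$. Say that the primes in the interval for $i=v+c$ \emph{belong to} the vertex $v$. They have $O(n)$ bits, and belonging can be tested in polynomial time~\cite{AKS04}. We can therefore construct in polynomial time a $\Gamma$-constraint $\psi(x)$ saying:
\begin{quote}
there are vertices $v,v'$ and primes $d,d'$ belonging to them such that $x\bmod d>2$, or $vv'$ is an edge and $x\bmod d=x\bmod d'$.
\end{quote}
If $x\notin\psi$, choose a prime $d$ for each vertex and colour the vertex with $x\bmod d$. This is a proper colouring with colours $0,1,2$. Conversely, take such a colouring; we may assume $c\ge2$, so that all primes used exceed $2$. The Chinese remainder theorem gives an $x$ whose residue modulo every prime belonging to a vertex is the colour of that vertex. Then $x\notin\psi$. Hence $\Z\subseteq\psi$ if and only if the graph is not 3-colourable.\qed
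\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of Presburger relations. Equivalence and subsumption of $\Gamma$-terms are both
\begin{enumerate}
\item in $\mathrm{P}$, if $\Gamma$ is punctured;
\item $\coNP$-complete, if $\Gamma$ is Horn but not punctured;
\item $\PiP$-complete, if $\Gamma$ is not Horn, but is weakly Horn or uniform;
\item $\coNEXP$-complete, if $\Gamma$ is neither weakly Horn nor uniform.
\end{enumerate}
Given formulas for the relations of $\Gamma$, one can decide which case applies.
\end{theorem}
\begin{proof}
By Section~\ref{sec:lang}, it suffices to consider inclusion. The first three upper bounds are Theorems~\ref{thm:P} and~\ref{thm:upper}. In general, an inclusion of arithmetic constraints is a $\forall\exists$ sentence of Presburger arithmetic, and the truth of such sentences is in $\coNEXP$~\cite{Haa14}.

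By Theorem~\ref{thm:def}, $\Gamma$ defines some $J_n$ in case~2 and is not tame in case~3. By Lemma~\ref{lem:mul}, it defines $\mathrm{Mul}$ in case~4. Lemma~\ref{lem:hard} gives the lower bounds.

Being punctured, Horn, or weakly Horn is semi-decidable: enumerate representations of the required form and test them in Presburger arithmetic. By Theorem~\ref{thm:def}, the failure of each property is semi-decidable too: enumerate $\Gamma$-constraints, together with candidates for a period or for $n$, and test for an excluded relation.

For uniformity, let $R$ have modulus $M$. Membership of $u+kMp$ in $R$ is constant for large $k$; let $R^\infty(u,p)$ be its eventual truth value. A formula for $R^\infty$ is obtained from a description of $R$ by evaluating the congruences at $u$ and replacing each inequality $\ell(x)\ge c$ by $\ell(p)>0\lor(\ell(p)=0\land\ell(u)\ge c)$. The relation $R$ is uniform exactly when the Presburger sentence
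\[
\forall u,v,p.\;\;R(u)\land R^\infty(v,p)\Rightarrow R^\infty(u,p)
\]
is true.\qed
\end{proof}

\begin{example}[Cont'd from Example~\ref{ex:classes}]
Theorems~\ref{thm:def} and~\ref{thm:main} give the following table. Linear equations are available in every row.
\begin{center}
\begin{tabular}{l@{\qquad}l}
\hline
Relations of $\Gamma$&Equivalence\\
\hline
$x\ne y$ and $x\equiv y\pmod2$&in $\mathrm{P}$\\
$x=0\Rightarrow y=0$&$\coNP$-complete\\
$x=0\Rightarrow y=0$ and $x\not\equiv0\pmod3$&$\PiP$-complete\\
$x\le y$, $x\ne y$, and $y=\lfloor x/2\rfloor$&$\PiP$-complete\\
$x=0\Rightarrow y=0$ and $x\le y$&$\coNEXP$-complete\\
$y=|x|$&$\coNEXP$-complete\\
$y=x/2$ rounded towards zero&$\coNEXP$-complete\\
\hline
\end{tabular}
\end{center}
For instance, $x=|x|$ defines $\N$, and uniformity of $y=|x|$ fails at $u=(-1,1)$ and $p=(1,1)$. In the last row, the preimage of $0$ is $\{-1,0,1\}$, from which $\{0,1\}$ is definable.
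\end{example}

The last boundary of Theorem~\ref{thm:main} is also a boundary for the size of counterexamples. This statement involves no complexity assumption.

\begin{corollary}
If $\Gamma$ is weakly Horn or uniform, then for any two inequivalent $\Gamma$-terms some term of polynomial size is an instance of exactly one of them. Otherwise there are inequivalent $\Gamma$-terms of size polynomial in $n$ for which every such term needs $\Omega(2^n)$ bits.
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:upper}. For the second, use Lemma~\ref{lem:mul} and the encoding in Lemma~\ref{lem:hard}(3). Let $\psi_n(x)$ say that there are a bit $b$, $n$-bit numbers $d,r$, and an integer $q$ with
\[
bx=0\;\land\;x=dq+r\;\land\;(b=1\lor0<r<d).
\]
The terms $\CT{\{x\}}{x}{\psi_n}$ and $\CT{\{x\}}{x}{x=x}$ are separated exactly by the non-zero multiples of $\mathrm{lcm}(1,\dots,2^n-1)$. By Chebyshev's estimate, these have $\Omega(2^n)$ bits.\qed
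\end{proof}

\begin{corollary}
Consider polynomial-time translations of pairs of $\Gamma$-terms into quantifier-free formulas of linear integer arithmetic, such that the terms are equivalent exactly when the formula is unsatisfiable. Such a translation exists if $\Gamma$ is Horn. In case~3 of Theorem~\ref{thm:main}, it exists only if $\mathrm{NP}=\coNP$. In case~4, it does not exist.
\end{corollary}
\begin{proof}
Unsatisfiability of these formulas is $\coNP$-complete, so a translation exists exactly when equivalence is in $\coNP$. Apply Theorem~\ref{thm:main} and, for case~4, the nondeterministic time hierarchy theorem.\qed
\end{proof}

These results bear directly on rewriting. Apart from syntactic matching conditions, a most general step~\cite{TSNA25b} with a left-linear rule requires the constraint of the term to imply the instantiated constraint of the rule, with the unmatched variables existentially quantified. By Theorem~\ref{thm:upper}, this test is in $\coNP$ for rules over a Horn language, and in $\PiP$ for rules over a weakly Horn or uniform language, whatever arithmetic constraint the term carries.

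\section{Conclusion}

We classified equivalence and subsumption of existentially constrained terms over the integers, for conjunctive constraints built from linear equations and any finite set of Presburger relations. There are four cases, and the case is computable from the relations. Counterexamples of polynomial size are guaranteed exactly for the weakly Horn and the uniform languages.

Our lower bounds use addition throughout, so they do not classify constraints without it, such as pure order constraints. These languages, and mixed integer and rational arithmetic, are natural next cases. It would also be useful to see whether the refutations of Lemma~\ref{lem:uni} lead to a practical equivalence test in LCTRS tools.

\end{document}
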